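# The Cognitive Radio Channel When the Cognitive Codeword Must Be Decoded

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the interference channel (IC), replacing the private auxiliary variables by the channel inputs does not shrink the Han–Kobayashi region. Hodtani proposed the same simplification for the cognitive radio channel (CRC). There it changes the task: the cognitive receiver recovers the transmitted word, and not only its bin. We study what arbitrary codes achieve under this requirement. With unrestricted bins we give a five-inequality achievable region $\mathcal R$ and prove that (i) on every injective deterministic channel, $\mathcal R$ attains the largest possible $R_1+\lambda R_2$ for all $0\le\lambda\le1$, where user 2 is cognitive, and (ii) for every $\lambda>1$ there are such channels on which a code of length two exceeds $\mathcal R$ by any prescribed number of bits. Moreover, (iii) for every limit on the bin size, we find the capacity region exactly for linear deterministic channels and to within one bit per user for real scalar Gaussian channels. Bins of size one give the IC.

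## I. INTRODUCTION

The CRC [1] is a two-user IC in which the second sender knows the message of the first. That sender can keep a bin of words for each of its own messages and choose the word that best suits the primary transmission.

Hodtani [2] proposed a binning region for the CRC and then a simplified description of it, in which the private auxiliaries $U_1,U_2$ are replaced by $X_1,X_2$. For the IC this step is harmless [3], since a receiver that knows its message also knows its sender's word. In the CRC the word depends on both messages. The simplified decoder of [2] tests the transmitted word itself and counts every word of every bin, so it learns which word was sent. This suggests a question about all codes:

*What is the capacity region of the CRC when the cognitive receiver must recover the cognitive codeword, and does a simplified description attain it?*

On injective deterministic channels with unrestricted bins, the second part has a sharp answer. The simplified description is always optimal when the primary rate has at least the weight of the cognitive rate. For each other finite weighting it can fail by an unbounded amount. This happens although the IC and the ordinary CRC both have single-letter capacity regions on the same channels.

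We also limit the bin size. This gives a family of capacity regions that starts at the IC, and so makes precise the viewpoint of [2] that the CRC includes the IC. We determine the family for linear deterministic channels, and to within one bit for Gaussian channels.

Section II gives the definitions and section III the earlier results. Section IV states four new theorems, section V their corollaries, and section VI concludes. The proofs are in Appendices A–D.

## II. DEFINITIONS

Bold letters denote $n$-sequences and logarithms are binary. We write $x^+=\max\{x,0\}$, $[N]=\{1,\dots,N\}$, $\bar j=3-j$ and $C(x)=\frac12\log(1+x)$.

**CRC with codeword decoding**

The channel $p(y_1y_2|x_1x_2)$ is memoryless. The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. The encoders are maps $\mathbf x_1(m_1)$ and $\mathbf x_2(m_1,m_2)$. The *bin* of $m_2$ is the set of words $\mathbf x_2(m_1,m_2)$ obtained as $m_1$ varies.

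Receiver 1 must output $M_1$. Receiver 2 must output both $M_2$ and $\mathbf X_2$, even when $R_2=0$.

For $0\le L\le\infty$, let $\mathcal C(L)$ be the closure of the set of rate pairs achievable with vanishing average error and bins of size at most $2^{nL}$. Put $\mathcal C=\mathcal C(\infty)$. The region $\mathcal C(0)$ is the capacity region of the IC. The *ordinary* CRC has $L=\infty$ and does not ask for $\mathbf X_2$.

**Injective channels**

Each input $X_j$ produces an interference signal $V_j$, with independent noises for $j=1,2$. The outputs are $Y_j=y_j(X_j,V_{\bar j})$, where each map $y_j(x_j,\cdot)$ is one-to-one. We use three cases.

- *Injective deterministic:* the alphabets are finite and $V_j$ is a function of $X_j$.
- *Linear deterministic:* $V_j=H_{\bar jj}X_j$ and $Y_j=H_{jj}X_j+V_{\bar j}$, with arbitrary matrices over a finite field.
- *Gaussian:* $V_j=h_{\bar jj}X_j+Z_{\bar j}$ and $Y_j=h_{jj}X_j+V_{\bar j}$, with real gains, standard normal noises and $\|\mathbf x_j\|^2\le n$.

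**A polygon**

Given constants $A_j,D_j,E_j,G_j$, let $\mathcal P_L(A,D,E,G)$ be the set of nonnegative pairs with

$$
\begin{aligned}
R_1&\le G_1, &&(1\text{-}1)\\
R_2&\le D_2, &&(1\text{-}2)\\
R_1+R_2&\le G_1+A_2, &&(1\text{-}3)\\
R_1+R_2&\le G_2+A_1, &&(1\text{-}4)\\
R_1+2R_2&\le G_2+A_2+E_1, &&(1\text{-}5)\\
R_1&\le D_1+L, &&(1\text{-}6)\\
R_1+R_2&\le E_1+E_2+L, &&(1\text{-}7)\\
2R_1+R_2&\le G_1+A_1+E_2+L. &&(1\text{-}8)
\end{aligned}
$$

For $L=\infty$ only the first five inequalities remain.

On an injective channel, let $\tilde V_j$ be a fresh copy of $V_j$, drawn from $X_j$ with independent noise. For an input distribution $p(x_1x_2)$ put

$$
\begin{aligned}
a_j&=I(X_j;Y_j|\tilde V_jX_{\bar j}), & d_j&=I(X_j;Y_j|X_{\bar j}),\\
e_j&=I(X_1X_2;Y_j|\tilde V_j), & g_j&=I(X_1X_2;Y_j).
\end{aligned}\tag{2}
$$

A star denotes the value for independent inputs, uniform in the linear case and standard normal in the Gaussian case. In the Gaussian case, with $\theta_j=h_{jj}^2/(1+h_{\bar jj}^2)$,

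$$a_j^*=C(\theta_j),\quad d_j^*=C(h_{jj}^2),\quad e_j^*=C(\theta_j+h_{j\bar j}^2),\quad g_j^*=C(h_{jj}^2+h_{j\bar j}^2).$$

## III. RELATED WORKS

**For the IC**

**Theorem 1** (El Gamal and Costa). The capacity region of an injective deterministic IC is the union, over $p(q)p(x_1|q)p(x_2|q)$, of the polygons $\mathcal P_0(a,d,e,g)$, with (2) conditioned on $Q$.

**Proof.** See [4].

Etkin, Tse and Wang [5] found the Gaussian region to within half a bit per real dimension. Telatar and Tse [6] extended their argument to injective channels, and we use their copies $\tilde V_j$. Our scheme for finite $L$ is Han–Kobayashi coding with a shared message, as in [7]. The new point in our converse is that the two inputs need not be independent given any message.

Wang and Tse [8] treated conferencing senders to within a constant gap, with receivers that decode only messages. A choice within a bin may depend on both messages, like the output of the cooperation facilitator of [9].

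**For the CRC**

**Theorem 2** (Rini, Tuninetti and Devroye). The capacity region of an ordinary deterministic CRC is the union over $p(x_1x_2)$ of the pairs with

$$R_1\le H(Y_1),\qquad R_2\le H(Y_2|X_1),\qquad R_1+R_2\le H(Y_1)+H(Y_2|Y_1X_1).$$

**Proof.** See [10].

The codebook of Theorem 3 below is a special case of the one in [10].

Recovery of the channel input was studied for a single user with random state by Sumszyk and Steinberg [11]. Liang et al. [12] solved the CRC whose cognitive receiver decodes both messages, which is a stronger demand than ours. The two demands coincide on Gaussian channels with $|h_{21}|\ge|h_{11}|$, because receiver 2 can then simulate $\mathbf Y_1$ from $(\mathbf X_2,\mathbf Y_2)$. So [12] already gives $\mathcal C(\infty)$ in that range.

The constants printed in [2, theorem 5] are too large, so we cannot start from them. Let $J,K$ be independent fair bits, and take $W_1=X_1=J$, $W_2=X_2=(J,K)$, on the channel with $Y_1=Y_2=K$. All eight constants (14-1)–(14-8) of [2] equal one. They admit the pair $(1,1)$, although both receivers see the same single bit.

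Two-letter gains are known for the Han–Kobayashi and Marton regions [13], [14], through numerical evaluation on noisy channels. Theorem 5 below concerns a different problem. Its channels are deterministic, its gap is unbounded, and its proof needs no computation.

## IV. MAIN RESULTS

We first give a valid region in the variables of the simplified description (theorem 3). We then find the weights for which it is optimal on injective deterministic channels (theorems 4 and 5). Finally we limit the bin size (theorem 6).

**A simplified description for the CRC**

For a distribution $p(w_1w_2x_1x_2)$ on finite sets, put $W=(W_1,W_2)$, $\alpha=I(W_2;X_1|W_1)$, $\beta=I(X_2;X_1|W)$ and

$$
\begin{aligned}
A_1&=I(X_1;Y_1|W)+\alpha, & A_2&=I(X_2;Y_2|W)-\beta,\\
E_1&=I(X_1W_2;Y_1|W_1), & D_2&=I(X_2W_2;Y_2|W_1)-\alpha-\beta,\\
G_1&=I(X_1W;Y_1), & G_2&=I(X_2W;Y_2)-\alpha-\beta.
\end{aligned}\tag{3}
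$$

Let $\mathcal R$ be the closure of the union of the polygons (1-1)–(1-5) with these constants. The auxiliary alphabets may have any size, and a time-sharing variable may be included in $W_1$.

**Theorem 3.** For every discrete memoryless channel, $\mathcal R\subseteq\mathcal C$.

**Proof.** See Appendix A.

**When the simplified description is optimal**

On an injective deterministic channel put $V=(V_1,V_2)$ and

$$\Sigma(p)=H(Y_1Y_2|V)+\min\{I(V;Y_1),I(V;Y_2)\}.$$

**Theorem 4.** For every injective deterministic channel and every $0\le\lambda\le1$,

$$\max_{\mathcal C}(R_1+\lambda R_2)=\max_{\mathcal R}(R_1+\lambda R_2)=\max_{p(x_1x_2)}\Big[\lambda\Sigma(p)+(1-\lambda)\min\{H(Y_1),\Sigma(p)\}\Big].$$

In particular, the sum capacity with codeword decoding is $\max_p\Sigma(p)$.

**Proof.** See Appendix B.

**Theorem 5.** For every $\lambda>1$ and every $\Delta>0$ there is an injective deterministic channel with

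$$\max_{\mathcal C}(R_1+\lambda R_2)\ \ge\ \max_{\mathcal R}(R_1+\lambda R_2)+\Delta .$$

A zero-error code of length two already achieves this gain.

**Proof.** See Appendix C.

**Interpretation of theorems 4 and 5:**

In the channel of theorem 5, the primary sender picks a curve and the cognitive sender picks a point. The primary receiver does well only if the point lies on the curve. To arrange this, the cognitive word must depend on the curve, and its receiver must spend capacity on decoding that dependence.

The length-two code repeats the point and the curve, while showing the primary receiver a different part of the pair each time. It pays for the dependence once and uses it twice. Correlating the inputs of two channel uses in this spirit is familiar from additivity counterexamples such as [15].

**Limited bins**

**Theorem 6.** Let $0\le L\le\infty$.

(a) For every linear deterministic channel, $\mathcal C(L)=\mathcal P_L(a^*,d^*,e^*,g^*)$.

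(b) For every real scalar Gaussian channel,
$$\mathcal C(L)\subseteq\mathcal P_L\big(a^*,d^*,e^*+\tfrac12,g^*+\tfrac12\big).$$
For each $(R_1,R_2)$ in this polygon, $((R_1-1)^+,(R_2-1)^+)\in\mathcal C(L)$.

**Proof.** See Appendix D.

**Remark.** In the scheme of theorem 6, the cognitive sender picks its word from a fixed part of $M_1$ and performs no typicality search. So on Gaussian channels with codeword decoding, Gel'fand–Pinsker binning is worth at most one bit per user.

## V. COROLLARIES OF THE THEOREMS

**Corollary 1.** On linear deterministic channels, $L=0$ in theorem 6 gives the IC region of theorem 1. There (1-1) is redundant, and the other seven inequalities are the Han–Kobayashi bounds. As the bins grow, the three bounds (1-6)–(1-8) rise by $L$ and the others stay fixed.

**Corollary 2.** On linear deterministic channels $\mathcal R=\mathcal C$. Indeed, independent uniform inputs with $W_j=V_j$ turn (3) into the starred constants.

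By theorem 2, the ordinary CRC region of such a channel is given by (1-1)–(1-3). The cost of the simplified description is therefore exactly the two IC bounds (1-4) and (1-5).

For example, take binary pairs as inputs, with
$$Y_1=(X_{11},X_{12}\oplus X_{21}),\qquad Y_2=(X_{21},X_{22}\oplus X_{11}).$$
Here $a_j^*=e_j^*=1$ and $d_j^*=g_j^*=2$. The ordinary CRC achieves $(1,2)$. With codeword decoding, (1-5) reads $R_1+2R_2\le4$, so $R_2=2$ forces $R_1=0$.

**Corollary 3.** On Gaussian channels, codeword decoding can cost asymptotically half of the sum capacity. Take $h_{12}=0$ and $h_{11}^2=h_{21}^2=h_{22}^2=P$. Dirty paper coding gives the ordinary CRC the sum capacity $2C(P)$ [16]. By theorem 6 and (1-4), codeword decoding allows at most $C(P)+\frac32$.

**Corollary 4.** On injective deterministic channels with unrestricted bins, the sum capacity with codeword decoding does not depend on which sender is cognitive. This holds because $\Sigma(p)$ is symmetric in the two users.

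## VI. CONCLUSION

A simplified description of the CRC is a coding scheme for a stricter task, in which the cognitive word is recovered. On injective deterministic channels, its optimality in the direction $R_1+\lambda R_2$ is guaranteed exactly when $\lambda\le1$. For every bin size, the capacity region of this task is now known exactly for linear deterministic channels and to within one bit per user for real scalar Gaussian channels. We have not determined the boundary for $\lambda>1$ on general injective deterministic channels, nor the exact Gaussian region.

## APPENDIX A

**Proof of theorem 3**

**Rate splitting:** Let $(R_1,R_2)\ge0$ satisfy (1-1)–(1-5) with the constants (3). We first adjust the distribution twice.

If $A_2\le0$, replace $W_2$ by $(W_2,X_2)$. Since
$$\alpha+\beta=I(W_2X_2;X_1|W_1),\qquad A_1=I(X_1;W_2Y_1|W_1),$$
no constant decreases. So we may assume that either $A_2>0$, or $A_2=0$ and $X_2$ is a function of $W$.

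If now $R_2\le A_2$, replace $W_1$ by $W$ and $W_2$ by a constant. This keeps $G_1$, $A_2$ and $G_2+A_1$, and makes $D_2=A_2$ and $E_1=A_1$. The five inequalities still hold.

Define the private and common rates by
$$S_2=\min\{R_2,A_2\},\quad T_2=R_2-S_2,\quad S_1=(R_1+R_2-G_2)^+,\quad T_1=R_1-S_1.$$
They are nonnegative, since $R_2\le D_2\le G_2$. From (1-1)–(1-4),

$$S_1\le A_1,\quad R_1+T_2\le G_1,\quad S_2\le A_2,\quad R_2\le D_2,\quad T_1+R_2\le G_2. \tag{4}$$

When $S_1>0$ and $T_2>0$, (1-5) also gives

$$S_1+T_2\le E_1. \tag{5}$$

Reduce each positive one of $S_1,T_1,S_2,T_2$ by a small $\eta$, and take $\epsilon$ much smaller than $\eta$.

**Codebook generation:** Generate the following words, independently given the words they are built on.

1. Words $\mathbf w_1(i)$, $i\in[2^{nT_1}]$, from $p(w_1)$.
2. Words $\mathbf x_1(i,k)$, $k\in[2^{nS_1}]$, from $p(x_1|w_1)$.
3. Words $\mathbf w_2(i,m,l)$, $m\in[2^{nT_2}]$, $l\in[2^{n(\alpha+\epsilon)}]$, from $p(w_2|w_1)$.
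4. Words $\mathbf x_2(i,m,l,m',l')$, $m'\in[2^{nS_2}]$, $l'\in[2^{n(\beta+\epsilon)}]$, from $p(x_2|w_1w_2)$.

If $T_2=0$, then $W_2$ is constant and we drop $(m,l)$. If $A_2=0$, then $X_2$ is a function of $W$ and we drop $(m',l')$.

**Encoding:** The messages are $(i,k)$ and $(m,m')$. Sender 2 chooses $l$ and then $l'$ so that the four words are jointly typical. Both searches succeed with probability tending to one, by the covering lemma [17].

**Error probability analysis:** Receiver 1 looks for the unique $(i,k)$ such that $(\mathbf w_1,\mathbf x_1,\mathbf w_2,\mathbf y_1)$ is typical for some $(m,l)$. Receiver 2 looks for the unique $(i,m,l,m',l')$ such that $(\mathbf w_1,\mathbf w_2,\mathbf x_2,\mathbf y_2)$ is typical. This determines $\mathbf x_2$. The true words pass both tests with probability tending to one.

The choice of $(l,l')$ depends on the codebook, so we take a union bound over its possible values. There are at most $2^{n(\alpha+\beta+2\epsilon)}$ of them. Each gives four typical words with probability at most $2^{-n(\alpha+\beta-\delta)}$, where $\delta\to0$ with the typicality parameter. Given the words of a fixed candidate, all other words have their generating distribution. Hence the usual packing bounds hold with an extra factor $2^{n(2\epsilon+\delta)}$.

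Up to these small terms, the competitors are as follows.

| Receiver | Wrong indices | Rate of competitors | Packing exponent |
|---|---|---|---|
| 1 | $k$ only | $S_1$ | $A_1$ |
| 1 | $k$ and $(m,l)$ | $S_1+T_2+\alpha$ | $E_1+\alpha$ |
| 1 | $i$ | $R_1+T_2+\alpha$ | $G_1+\alpha$ |
| 2 | $(m',l')$ only | $S_2+\beta$ | $A_2+\beta$ |
| 2 | $(m,l)$ | $R_2+\alpha+\beta$ | $D_2+\alpha+\beta$ |
| 2 | $i$ | $T_1+R_2+\alpha+\beta$ | $G_2+\alpha+\beta$ |

By (4) and (5), the rate is at most the exponent in every row that can occur. The inequality is strict, because the row either contains a reduced rate or is the fourth row with $S_2=0<A_2$. So the error probability vanishes. Letting $\eta\to0$ proves the theorem. ∎

## APPENDIX B

**A converse for injective channels**

**Lemma 1.** On the injective channels of section II, let $(R_1,R_2)\in\mathcal C(L)$ and $\epsilon>0$. There is an input distribution for which (1-1)–(1-8) hold up to $\epsilon$ with the constants (2). In the Gaussian case it satisfies $\mathbb E X_j^2\le1$.

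**Proof.** Take a reliable code and put $U_1=M_1$, $U_2=(M_2,\mathbf X_2)$. Then $\mathbf X_j$ is a function of $U_j$, and receiver $j$ decodes $U_j$. Each $U_j$ takes at most $2^{n(R_1+R_2)}$ values, so Fano's inequality applies. Define

$$nT_0=I(U_1;U_2),\qquad n\rho_j=H(U_j|U_{\bar j}),\qquad nT_j=I(U_j;\mathbf V_j|U_{\bar j}).$$

Since $H(U_1U_2)=n(R_1+R_2)$, we have $nT_0=H(\mathbf X_2|M_2)\le nL$. Also $R_1=\rho_1+T_0$, $R_2=\rho_2$ and $H(U_j)=n(\rho_j+T_0)$.

By injectivity,
$$I(U_{\bar j};\mathbf Y_j|U_j)=I(U_{\bar j};\mathbf Y_j|U_j\tilde{\mathbf V}_j)=nT_{\bar j}.$$
Moreover,
$$I(U_j;\tilde{\mathbf V}_j)\le I(U_j;U_{\bar j}\tilde{\mathbf V}_j)=n(T_0+T_j).$$

Evaluate (2) at the time-averaged input distribution. Memorylessness then gives, up to $o(n)$,

$$
\begin{aligned}
n\rho_j&\le I(U_j;\mathbf Y_j|U_{\bar j})\le nd_j,\\
n\rho_j&\le I(U_j;\tilde{\mathbf V}_j\mathbf Y_j|U_{\bar j})\le n(T_j+a_j),\\
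n(\rho_j+T_0)&\le I(U_j;\tilde{\mathbf V}_j\mathbf Y_j)\le n(T_0+T_j+e_j-T_{\bar j}),\\
n(\rho_j+T_0)&\le I(U_j;\mathbf Y_j)\le n(g_j-T_{\bar j}).
\end{aligned}
$$

Thus, up to $o(1)$,
$$d_j\ge\rho_j,\quad a_j\ge\rho_j-T_j,\quad e_j\ge\rho_j-T_j+T_{\bar j},\quad g_j\ge\rho_j+T_0+T_{\bar j}.$$

Substitute these in the right sides of (1-1)–(1-8). The terms $T_1,T_2$ cancel, except in (1-1), where $T_2\ge0$ is dropped. In (1-6)–(1-8) use $T_0\le L$. This gives all eight inequalities. ∎

**Proof of theorem 4**

**Converse:** Here $g_j=H(Y_j)$ and $a_j=H(Y_j|V_jX_{\bar j})$. The pair $(V_j,X_{\bar j})$ determines $(Y_{\bar j},V)$, so $a_j\le H(Y_j|Y_{\bar j}V)$. Observe that

$$\Sigma(p)=\min\{H(Y_1)+H(Y_2|Y_1V),\ H(Y_2)+H(Y_1|Y_2V)\}.$$

By lemma 1 and compactness, each pair in $\mathcal C$ satisfies $R_1\le H(Y_1)$ and $R_1+R_2\le\Sigma(p)$ for some $p$. Writing $R_1+\lambda R_2=\lambda(R_1+R_2)+(1-\lambda)R_1$ gives the upper bound.

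**Achievability:** Fix $p$. For each possible value of $(Y_j,V)$, choose one input $x_j$ that produces this $V_j$ and, together with $V_{\bar j}$, this $Y_j$. Replace $X_j$ by the chosen input, for $j=1,2$. The distribution of $(V,Y_1,Y_2)$ is unchanged. Given $V$, the variables $X_j$ and $Y_j$ now determine each other.

Take $W_1=V$ and $W_2$ constant. Then $\alpha=0$ and $\beta=I(Y_1;Y_2|V)$, and (3) gives

$$G_1=H(Y_1),\qquad A_2=D_2=H(Y_2|Y_1V),\qquad E_1=A_1,\qquad G_2+A_1=H(Y_2)+H(Y_1|Y_2V).$$

So (1-5) is the sum of (1-2) and (1-4). The pair
$$R_1=\min\{H(Y_1),\Sigma(p)\},\qquad R_2=\Sigma(p)-R_1$$
satisfies (1-1)–(1-4). It lies in $\mathcal R$ and attains the bound. Theorem 3 completes the proof. ∎

## APPENDIX C

**Proof of theorem 5**

Fix an integer $k\ge\lambda-1$. For a large integer $r$ put
$$b=2^r,\qquad s=kr,\qquad q=2^s=b^k,\qquad \nu=r+2s,\qquad \kappa=k\nu .$$

A *point* is an element $x=(m,z_1,z_2)$ of the group $\mathcal X_2=\mathbb Z_b\times\mathbb Z_q\times\mathbb Z_q$. There are $2^\nu\le q^3$ points. A *curve* $c\in[q^4]$ is specified by a map $\phi_c:\mathbb Z_b\to\mathbb Z_q^2$. The point $x$ lies on $c$ if $(z_1,z_2)=\phi_c(m)$.

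**Lemma 2.** The maps $\phi_c$ can be chosen so that (i) every point lies on at most $9q^2$ curves, and (ii) the number $N$ of incidences between any $\sigma\ge1$ curves and any $\tau\ge1$ points satisfies
$$N\le18\max\{\sigma\tau/q^2,\ s\sigma,\ s\tau\}.$$

**Proof.** Choose all values $\phi_c(m)$ independently and uniformly. Any $t$ distinct curve–point pairs are all incident with probability at most $q^{-2t}$. For fixed sets and an integer $t\ge6\sigma\tau/q^2$, it follows that

$$\Pr\{N\ge t\}\le\binom{\sigma\tau}{t}q^{-2t}\le\Big(\frac{3\sigma\tau}{tq^2}\Big)^t\le2^{-t}.$$

For (ii) take $t=\lceil6\sigma\tau/q^2+6s(\sigma+\tau)\rceil$. There are at most $q^{4\sigma+3\tau}$ pairs of sets of the given sizes. So (ii) fails with probability at most $\sum_{\sigma,\tau\ge1}q^{-2\sigma-3\tau}\le1/21$.

For (i) take $\sigma=q^4$, $\tau=1$ and $t=9q^2$. So (i) fails with probability at most $q^32^{-9q^2}<1/2$. ∎

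By (i), we can give the curves through each point $x$ distinct labels $(\ell_1(c,x),\ell_2(c,x))\in[3q]^2$.

**The channel:** The cognitive input is a point $X_2=(m,z_1,z_2)$, and $V_2=X_2$. The primary input is
$$X_1=(V_1,c,\mu,K)\in\mathcal X_2\times[q^4]\times\{1,2\}\times[2^\kappa].$$
The outputs are $Y_2=X_2+V_1$ and $Y_1=(V_1,F)$, where

$$F=\begin{cases}(\mu,\ m,\ z_\mu,\ \ell_\mu(c,X_2),\ K)&\text{if }X_2\text{ lies on }c,\\ (0,\ X_2)&\text{otherwise.}\end{cases}$$

A point on a known curve is determined by $m$. So $(X_1,F)$ determines $X_2$, and the channel is injective deterministic.

**A code of length two:** The primary message is $(c,v,K_1,K_2)$ with $v\in\mathcal X_2$. The cognitive message is $m\in\mathbb Z_b$.

Sender 1 transmits $(0,c,1,K_1)$ and then $(v,c,2,K_2)$. Sender 2 transmits $x=(m,\phi_c(m))$ twice.

The first output of receiver 2 is $x$, which gives both its message and the cognitive word. Receiver 1 sees $v$, $K_1$, $K_2$, all coordinates of $x$ and both labels. The labels give $c$. Hence $R_1=\kappa+2s+\nu/2$ and $R_2=r/2$ are achievable with no error, and

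$$R_1+\lambda R_2=\nu+\kappa+s+\tfrac12(\lambda-1)r. \tag{6}$$

**Upper bound on $\mathcal R$:** For any auxiliaries, (1-2) and (1-5) give
$$R_1+\lambda R_2\le R_1+(k+1)R_2\le G_2+A_2+E_1+(k-1)D_2 .$$

On this channel,

$$
\begin{aligned}
E_1&=H(V_1|W_1)+H(F|W_1V_1)-H(X_2|WX_1),\\
A_2&\le I(X_2;Y_2|WX_1)=H(X_2|WX_1),\\
D_2&\le I(W_2X_2;Y_2|W_1X_1)=H(X_2|W_1X_1),\\
G_2&=H(Y_2)-H(V_1|WX_2)-I(W_2X_2;X_1|W_1)\\
&\le\nu-H(V_1|W_1)-I(X_2;X_1|W_1V_1).
\end{aligned}
$$

The last step uses that $V_1$ is part of $X_1$. Adding these bounds and conditioning on the value of $(W_1,V_1)$, we obtain

$$\max_{\mathcal R}(R_1+\lambda R_2)\le\nu+\Phi,\qquad \Phi=\max_{p(x_1x_2)}\big[H(F)-H(X_2)+kH(X_2|X_1)\big]. \tag{7}$$

Let $\Theta\in\{0,1,2\}$ be the first entry of $F$. Conditioning on $\Theta$ lowers the bracket in (7) by at most $(k+1)\log3$. Given $\Theta=0$, the bracket is at most $k\nu=\kappa$. Given $\Theta=\mu\in\{1,2\}$, it is at most $\kappa+\Psi$, where

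$$\Psi=H(F')-H(X_2)+kH(c,X_2)-kH(c),\qquad F'=(m,z_\mu,\ell_\mu(c,X_2)),$$

and the distribution of $(c,X_2)$ is supported on incident pairs. It remains to bound $\Psi$ for all such distributions.

Group the curves by the value of $\min\{\lfloor\log1/p(c)\rfloor,4s\}$ and the points by that of $\min\{\lfloor\log1/p(x)\rfloor,3s\}$. The class of $c$ has at most $2/p(c)$ members, and the class of $x$ has at most $2/p(x)$.

Let $\Gamma$ be the random pair of classes containing $(c,X_2)$. It takes at most $(4s+1)(3s+1)$ values. For each value, let $\sigma,\tau$ be the two class sizes and $N$ the number of incidences between the classes. Let $f$ be the number of values of $F'$ on these incidences. Then

$$
\begin{aligned}
H(F')&\le H(\Gamma)+\mathbb E\log f, & H(c,X_2)&\le H(\Gamma)+\mathbb E\log N,\\
H(X_2)&\ge\mathbb E\log\tau-1, & H(c)&\ge\mathbb E\log\sigma-1 .
\end{aligned}
$$

Therefore

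$$\Psi\le(k+1)(H(\Gamma)+1)+\mathbb E\log\Big[\frac f\tau\Big(\frac N\sigma\Big)^k\Big]. \tag{8}$$

We always have $N\le b\sigma$ and $f\le\min\{3q\tau,\ N,\ 3bq^2\}$. By lemma 2, one of three cases holds.

- If $N\le18s\sigma$, use $f\le3q\tau$. The bracket in (8) is at most $3q(18s)^k$.
- If $N\le18s\tau$, use $f\le N$. The bracket is at most $18s\,b^k=18sq$.
- If $N\le18\sigma\tau/q^2$, use $f\le3bq^2$. The bracket is at most $\dfrac{3bq^2}{\tau}\cdot\dfrac{18\tau}{q^2}\cdot b^{k-1}=54q$.

So $\Psi\le s+O(\log s)$, with a constant that depends only on $k$. By (7),

$$\max_{\mathcal R}(R_1+\lambda R_2)\le\nu+\kappa+s+O(\log s).$$

The code in (6) exceeds this by $\frac12(\lambda-1)r-O(\log r)$, which tends to infinity with $r$. ∎

## APPENDIX D

**Proof of theorem 6**

**Converse:** We bound the constants in lemma 1.

On a linear channel, each constant is the entropy of one linear function of the inputs given another. The uniform distribution maximizes all of them at once.

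On a Gaussian channel, bound $h(Y_j|\cdot)$ by the entropy of a Gaussian variable with the second moment of a linear estimation error. Use the estimator that is optimal for independent unit-power inputs.

For $a_j$ and $d_j$, the term in $X_{\bar j}$ is removed exactly. The error involves only $X_j$ and noise, so $a_j\le a_j^*$ and $d_j\le d_j^*$.

For $e_j$ and $g_j$, use $\mathbb E(uX_1+vX_2)^2\le2(u^2+v^2)$. The second moment at most doubles, so $e_j\le e_j^*+\frac12$ and $g_j\le g_j^*+\frac12$.

**Codebook generation and decoding:** Take independent pairs $(W_1,X_1)$ and $(W_2,X_2)$. Split $M_1$ into parts of rates $T_0\le L$, $T_1$ and $S_1$. Split $M_2$ into parts of rates $T_2$ and $S_2$.

For each value $m_0$ of the first part, generate a fresh pair of superposition codebooks. Codebook $j$ has clouds $\mathbf w_j$ of rate $T_j$ and satellites $\mathbf x_j$ of rate $S_j$. Both senders use the codebooks numbered $m_0$. The bins therefore have size at most $2^{nT_0}$.

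Receiver $j$ decodes $m_0$ and its own two indices uniquely, and the other cloud non-uniquely. In particular, receiver 2 obtains $\mathbf x_2$. By the packing lemma [17], with the usual extension to Gaussian inputs, it suffices that for $j=1,2$

$$
\begin{aligned}
S_j&\le A_j:=I(X_j;Y_j|W_1W_2),\\
S_j+T_j&\le D_j:=I(X_j;Y_j|W_{\bar j}),\\
S_j+T_{\bar j}&\le E_j:=I(X_jW_{\bar j};Y_j|W_j),\\
T_0+T_1+T_2+S_j&\le G_j:=I(X_jW_{\bar j};Y_j).
\end{aligned}\tag{9}
$$

Equality is allowed: every error event involves an index of positive rate, and we may reduce those rates slightly. These constants satisfy $0\le A_j\le\min\{D_j,E_j\}$ and $D_j\le G_j$.

**Elimination of the split rates:** Put $T=R_1-S_1$ and choose $T_0=\min\{L,T\}$, $T_1=(T-L)^+$. Under (1-2) and (1-6), the conditions (9) and nonnegativity follow from

$$
\begin{aligned}
(R_1-A_1)^+&\le T\le\min\{R_1,\ G_2-R_2\},\\
(R_2-A_2)^+&\le T_2\le\min\{R_2,\ G_1-R_1\},\\
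R_1-E_1&\le T-T_2\le E_2+L-R_2 .
\end{aligned}
$$

The three intervals are nonempty by (1-1)–(1-4) and (1-7). The system is then solvable provided that

$$
\begin{aligned}
R_1-E_1&\le\min\{R_1,G_2-R_2\}-(R_2-A_2)^+,\\
(R_1-A_1)^+-\min\{R_2,G_1-R_1\}&\le E_2+L-R_2 .
\end{aligned}
$$

Each line stands for four linear inequalities. The first line follows from $E_1\ge0$, (1-4), (1-5) and the first condition below. The second follows from $E_2\ge0$, (1-3), (1-8) and the second condition below:

$$R_2\le A_2+E_1,\qquad R_1\le A_1+E_2+L. \tag{10}$$

So every pair in $\mathcal P_L(A,D,E,G)$ that satisfies (10) belongs to $\mathcal C(L)$.

**Evaluation:** Use the starred inputs and $W_j=\tilde V_j$. Put $\gamma_j=I(X_{\bar j};Y_j|X_jW_{\bar j})$. By the chain rule, $A_j,D_j,E_j,G_j$ are at least $a_j^*,d_j^*,e_j^*,g_j^*$ minus $\gamma_j$, respectively. We also have

$$d_j^*\le a_j^*+I(X_j;\tilde V_j|X_{\bar j})=a_j^*+I(X_j;Y_{\bar j}|X_{\bar j})\le a_j^*+e_{\bar j}^* . \tag{11}$$

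On a linear channel $\gamma_j=0$. By (11), the conditions (10) follow from (1-2) and (1-6) for the starred polygon. This proves (a).

On a Gaussian channel $\gamma_j=C\big(h_{j\bar j}^2/(1+h_{j\bar j}^2)\big)\le\frac12$. So each outer constant exceeds the corresponding constant in (9) by at most one bit. Let $(R_1,R_2)$ lie in the outer polygon. There are three cases.

*Both rates are at least one.* In each of (1-1)–(1-8), the number of constants $A,D,E,G$ on the right equals the total weight on the left. Hence $(R_1-1,R_2-1)\in\mathcal P_L(A,D,E,G)$. By (11),
$$R_2-1\le d_2^*-1\le A_2+E_1,\qquad R_1-1\le d_1^*+L-1\le A_1+E_2+L .$$
So (10) holds as well.

*$R_1<1$.* Silence sender 1 and use a point-to-point code for user 2. It achieves every rate below $d_2^*$.

*$R_1\ge1$ and $R_2<1$.* We need the pair $(R_1-1,0)$. Take $W_2=X_2$, $S_2=T_2=0$ and $T=(R_1-1-a_1^*)^+$. Now $\gamma_1=0$, and the conditions (9) at receiver 1 follow from (1-1) and (1-6). The only error event at receiver 2 is a wrong $m_0$, which is avoided if $T\le G_2$. The outer bound (1-4) gives $T\le(g_2^*-\frac12)^+\le G_2$.

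This proves (b). ∎
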